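# ON THE SETS OF COST COEFFICIENTS ADMITTING AN OPTIMAL CONTROL FOR ELLIPTIC EQUATIONS WITH NONLINEAR NEUMANN BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex cost $\int(Ay^2+Byu+Cu^2)\,dx$, with $B>0>C$, is minimized over the controls $a\le u\le b$ of a monotone semilinear elliptic equation with a nonlinear Neumann boundary condition. We prove that the coefficients admitting an optimal control form a relatively closed set, and we give three converse results. For $A>0$, and for $a<b<0$ or $0=a<b$, we characterize the sets of values of $C$ that occur. All of them occur on small balls, with a linear equation and a smooth boundary nonlinearity. For $a<b<0$, any smooth graph over a compact interval of positive values of $A$ can be made the exact existence threshold on small balls. For $a=-b$, on small smooth domains of any shape, existence can be made to hold on exactly a prescribed closed subset of a compact interval of negative values of $A$.

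*2020 Mathematics Subject Classification.* Primary: 49J20; Secondary: 49J45, 35J66.

*Key words and phrases.* Optimal control, nonlinear Neumann boundary condition, nonexistence, relaxed control, Cantor set.

## 1. Introduction

The classical existence theorems of optimal control rest on a convexity condition of Cesari type (see [3], [6]). Without it one still has optimal relaxed controls [14], and the question is whether one of them is an ordinary control. Lou developed this approach for elliptic equations in [7], and obtained both existence and nonexistence results for linear equations in [8], [9]. Luan [10] treated semilinear equations with a Dirichlet condition.

In [11], Luan considered a nonlinear Neumann condition and the running cost $Ay^2+Byu+Cu^2$. The theorems of [11] state that an optimal control exists for every $C<0$ when $A$ lies in certain explicit intervals. That paper also reports that the boundary nonlinearity prevented a proof of the expected nonexistence results. It is natural to ask whether the intervals can be enlarged until they are sharp, and whether, for the remaining values of $A$, a few critical values of $C$ separate existence from nonexistence.

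Related problems suggest such a picture. For a nonlocal shape optimization problem with a similar relaxation, Burchard, Choksi and Topaloglu [2] found a single critical mass in the case of Newtonian repulsion and quadratic attraction. Frank and Lieb [5] conjectured the same for other attractive powers. For the liquid drop model they proved that the masses admitting a minimizer form a closed set [4, Theorem 3.4].

We show that for the problem of [11] both questions have a negative answer. Throughout, $B>0$. There are three conclusions.

(i) The coefficients admitting an optimal control always form a relatively closed set.

(ii) Let $A>0$, and let $a<b<0$ or $0=a<b$, where $[a,b]$ is the control domain. Then every relatively closed subset of $(-\infty,0)$ satisfying elementary necessary conditions at the ends is, for suitable data, exactly the set of $C$ admitting an optimal control. The boundary condition alone produces this behavior, since the equation can be taken linear and the domain a ball.

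(iii) The set of $A$ for which existence holds for every $C<0$ can meet a given compact interval in any closed set. We prove this for positive intervals on small balls when $a<b<0$, and for negative intervals on small domains of any shape when $a=-b$.

We know of no earlier realization theorem of this kind for these control problems.

The reduction to a switching function, and the use of its equation on its zero set, follow [8], [11]. Closedness comes from the $L^1$ contraction argument of Brezis and Strauss [1]. For the examples we let the domain shrink, so that the relaxed problem tends to a minimization in one real variable. This limit alone cannot produce a Cantor set, which an arbitrarily small error may destroy. The main step is to remove the error exactly. On a ball we do so by correcting the boundary nonlinearity through an ordinary differential equation. On a general domain we use a Legendre transform to make two families of local minimizers tie on the prescribed set. Pighin [12] balanced a positive and a negative local minimizer to prove nonuniqueness in tracking problems. Constant states are a known source of unsolvable Neumann problems (see [13, Section 7.1.2]).

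Section 2 states the problem and the results. Section 3 studies optimal relaxed controls, and Section 4 proves the theorems. The construction on the ball is carried out in the Appendix.

## 2. Formulation of the problem and the main results

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded domain with smooth boundary $\Gamma$, and let $a<b$. For measurable $u:\Omega\to[a,b]$, let $y$ solve

$$-\Delta y=f(y)+u\ \text{ in }\Omega,\qquad \partial_\nu y=g(y)\ \text{ on }\Gamma. \tag{1}$$

We work under the hypotheses used in [11]:

**(S)** $f,g\in C^1(\mathbb R)$ grow at most polynomially, $f(0)>0$, $g(0)>0$, $g'\le0$, and $f'\le-r_1$ for some $r_1>0$.

The optimal control problem is the following.

**(P)** Minimize, over all measurable $u:\Omega\to[a,b]$,

$$J(u)=\int_\Omega(Ay^2+Byu+Cu^2)\,dx. \tag{2}$$

We call (P) *solvable* if the infimum is attained. For fixed $\Omega,f,g,a,b$, put

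$$\mathcal C(A,B)=\{C<0:\text{(P) is solvable}\},\qquad \mathcal A(B)=\{A\in\mathbb R:\mathcal C(A,B)=(-\infty,0)\}.$$

A sharp form of the theorems of [11] would be a description of $\mathcal A(B)$.

**Theorem 2.1.** *Assume (S). The set of $(A,B,C)$ for which (P) is solvable is relatively closed in $\mathbb R\times(0,\infty)\times(-\infty,0)$. In particular, for $B>0$, the set $\mathcal A(B)$ is closed. Moreover, for $B>0$ the set $K=\mathcal C(A,B)$ has the following properties.*

*(i) $K$ is relatively closed in $(-\infty,0)$.*

*(ii) If $a+b\ne0$, then $K\supset(-\infty,-R]$ for some $R>0$.*

*(iii) If $a=0$ and $A\ge0$, then $K\supset[-\delta,0)$ for some $\delta>0$.*

In the cases covered by the next theorem, there is no other restriction.

**Theorem 2.2.** *Let $A,B>0$, and let $a<b<0$ or $0=a<b$. Let $K\subset(-\infty,0)$ have properties (i)–(iii) of Theorem 2.1. Then there is an affine function $f$ such that, on every sufficiently small ball $\Omega$, one can find $g\in C^\infty(\mathbb R)$ for which (S) holds and*

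$$\mathcal C(A,B)=K.$$

**Theorem 2.3.** *Let $B>0$ and $a<b<0$. Let $I\subset(0,\infty)$ be a compact interval and let $0\le\gamma\in C^\infty(\mathbb R)$. Then there is an affine function $f$ such that, on every sufficiently small ball $\Omega$, one can find $g\in C^\infty(\mathbb R)$ for which (S) holds and, for all $A\in I$ and $C<0$,*

$$\text{(P) is solvable}\iff C\le-\gamma(A).$$

*In particular, $\mathcal A(B)\cap I$ can be any closed subset of $I$.*

The last assertion holds because every closed set is the zero set of a nonnegative smooth function. If $f$ may be nonlinear, no symmetry of the domain is needed.

**Theorem 2.4.** *Let $B>0$ and $a=-b$. Let $I\subset(-\infty,0)$ be a compact interval, $K\subset I$ a closed set, and $D$ any bounded smooth domain. For every sufficiently small $\varepsilon>0$ there are $f,g$ satisfying (S) such that, on $\Omega=\sqrt\varepsilon\,D$,*

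$$\mathcal A(B)\cap I=K.$$

**Remark 1.** Taking Cantor sets, we see that $\mathcal C(A,B)$ and $\mathcal A(B)$ can have uncountably many components. Thus under (S) no finite or countable list of intervals describes them in general. Theorems 2.3 and 2.4 make no assertion for $A\notin I$.

**Remark 2.** The smallness of the domain can be transferred to the coefficients. The substitution $y(x)=\varepsilon\tilde y(x/\sqrt\varepsilon)$ turns a problem on $\sqrt\varepsilon D$ into one on $D$ that satisfies (S). Its coefficients are $(\varepsilon^2A,\varepsilon B,C)$, or equivalently $(A,B/\varepsilon,C/\varepsilon^2)$.

## 3. Optimal relaxed controls and their limits on small domains

Dividing $J$ by $B$, we assume from now on that $B=1$. The signs of $f(0)$ and $g(0)$ play no role in this section.

Write $\Omega=\sqrt\varepsilon D$ and $c_D=|D|/|\partial D|$. Denote averages over $D$ and $\partial D$ by $\langle\cdot\rangle$ and $\langle\cdot\rangle_\partial$. Given $y_0,u_0\in\mathbb R$ and $\alpha\neq0$, substitute $y=y_0+\alpha z$ and $u=u_0+\alpha v$, where $z,v$ are functions of $x/\sqrt\varepsilon\in D$. Define $h,k,\beta,\mu$ by

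$$\begin{gathered} f(y_0+\alpha t)=-u_0-\alpha h(t),\qquad g(y_0+\alpha t)=-\alpha\sqrt\varepsilon\,c_Dk(t),\\ \beta=\frac{2Ay_0+u_0}{\alpha},\qquad \mu=-\frac{y_0+C(a+b)}{\alpha}.\end{gathered} \tag{3}$$

Then $h'\ge r_1$, $k'\ge0$, the control $v$ takes values in an interval $[v_-,v_+]$, and (1) becomes

$$-\varepsilon^{-1}\Delta z+h(z)=v\ \text{ in }D,\qquad \varepsilon^{-1}\partial_\nu z=-c_Dk(z)\ \text{ on }\partial D. \tag{4}$$

Since $C<0$, the cheapest probability measure on $[a,b]$ with a given mean is carried by $\{a,b\}$. We therefore identify a relaxed control with its mean and obtain the following problem.

**(RP)** Minimize $\Phi(v)=\langle Az^2+zv+\beta z-\mu v\rangle$ over all measurable $v:D\to[v_-,v_+]$.

A control is *bang-bang* if $v\in\{v_-,v_+\}$ a.e. The adjoint state $w$ solves

$$-\varepsilon^{-1}\Delta w+h'(z)w=2Az+\beta+v,\qquad \varepsilon^{-1}\partial_\nu w=-c_Dk'(z)w. \tag{5}$$

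The switching function $\varphi=w+z-\mu$ then satisfies

$$-\varepsilon^{-1}\Delta\varphi+h'(z)\varphi=2v+e(z),\qquad e(t):=2At+\beta-h(t)+(t-\mu)h'(t). \tag{6}$$

When $h(t)=rt$, we have $e(t)=2At+\beta-r\mu$. We call $v$ an *extremal* if $v=v_-$ a.e. on $\{\varphi>0\}$ and $v=v_+$ a.e. on $\{\varphi<0\}$.

**Lemma 3.1.** *Problem (RP) has a minimizer, and every minimizer is an extremal. For $C<0$, (P) is solvable if and only if (RP) has a bang-bang minimizer. For every control,*

$$v=-e(z)/2\quad\text{a.e. on }\{\varphi=0\}. \tag{7}$$

*Proof.* By [11, Proposition 1], the state exists, is unique, and is bounded in $W^{1,p}\cap L^\infty$ independently of $v$, for each $p<\infty$. Linear theory gives the same for $w$, and also $z,w\in W^{2,p}_{\rm loc}$. Hence $v\mapsto z$ is continuous from the weak star topology to $C(\bar D)$. So $\Phi$ is weak star continuous and attains its minimum. Its derivative at $v$ in the direction $\tilde v-v$ is $\langle\varphi(\tilde v-v)\rangle$, so minimizers are extremals.

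By (3),

$$J(u)/|\Omega|=\alpha^2\Phi(v)+C\langle(u-a)(u-b)\rangle+\text{const}.$$

The middle term is nonnegative and vanishes exactly for bang-bang controls. These are weak star dense, which proves the equivalence.

Finally, the Laplacian of a $W^{2,1}_{\rm loc}$ function vanishes a.e. on each of its level sets [5, Proposition 4]. Thus (6) gives (7). $\square$

We now let $\varepsilon\to0$ along a sequence and allow the data to vary as follows.

**(H)** $h_\varepsilon\to h$ and $k_\varepsilon\to k$ in $C^1_{\rm loc}$, and $(A_\varepsilon,\beta_\varepsilon,\mu_\varepsilon)\to(A,\beta,\mu)$. For fixed $r_1,R>0$ we have $h_\varepsilon'\ge r_1$, $k_\varepsilon'\ge0$ and $k_\varepsilon(-R)\le0\le k_\varepsilon(R)$.

In this setting $e$ refers to the limit data. We put

$$V=h+k,\qquad T=V^{-1}([v_-,v_+]),\qquad j(t)=At^2+\beta t+(t-\mu)V(t).$$

**Lemma 3.2.** *Assume (H), and let $v_\varepsilon$ be any controls. Along a subsequence there is $t\in T$ such that $z_\varepsilon\to t$ and $\varphi_\varepsilon\to j'(t)/V'(t)$ uniformly, $\langle v_\varepsilon\rangle\to V(t)$, and $\Phi(v_\varepsilon)\to j(t)$. Moreover:*

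*(i) Every $t\in T$ is obtained from the constant controls $v_\varepsilon=V(t)$. Consequently, if the $v_\varepsilon$ are minimizers, then $t$ minimizes $j$ on $T$.*

*(ii) If the $v_\varepsilon$ are extremals, and if $j'(t)\ne0$ or $-e(t)/2\notin[v_-,v_+]$, then $v_\varepsilon$ is bang-bang for small $\varepsilon$ in the subsequence.*

*Proof.* Large positive and negative constants are super- and subsolutions of (4) and (5). Hence $z_\varepsilon$ and $w_\varepsilon$ are uniformly bounded, and their Laplacians and normal derivatives are $O(\varepsilon)$ in $L^\infty$. By the Neumann estimate

$$\|\zeta-\langle\zeta\rangle\|_\infty\le c\big(\|\Delta\zeta\|_{L^\infty(D)}+\|\partial_\nu\zeta\|_{L^\infty(\partial D)}\big),$$

they converge uniformly, along a subsequence, to constants $t$ and $w_0$. Averaging (4) and (5) gives $\langle v_\varepsilon\rangle\to V(t)$ and $V'(t)w_0=2At+\beta+V(t)$. The stated limits follow. Assertion (i) holds because $V$ is injective. Assertion (ii) follows from the definition of an extremal and (7). $\square$

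The bounds for $z$ and $w$ do not involve $\mu$. Thus, for bounded $A$ and $\beta$,

$$\text{all minimizers are bang-bang once $|\mu|$ exceeds a constant independent of $\varepsilon$.} \tag{8}$$

**Lemma 3.3.** *Assume (H) with $h_\varepsilon(t)=rt$ and $k_\varepsilon\to k$ in $C^2_{\rm loc}$. Let $j'(t)=0<j''(t)$. Then two sequences of extremals whose states both tend uniformly to $t$ coincide for small $\varepsilon$.*

*Proof.* We omit the index $\varepsilon$ on the two extremals $v,\tilde v$. Put $\zeta=z-\tilde z$ and $\delta k=k_\varepsilon(z)-k_\varepsilon(\tilde z)$. Extremality gives $\langle(\varphi-\tilde\varphi)(v-\tilde v)\rangle\le0$. Test the difference of the state equations with $\zeta$ and with $w-\tilde w$, and test the difference of the adjoint equations with $\zeta$. This yields

$$\begin{aligned}0\ge{}&2\varepsilon^{-1}\langle|\nabla\zeta|^2\rangle+2(A_\varepsilon+r)\langle\zeta^2\rangle\\&+\big\langle 2\zeta\,\delta k+w(\delta k-k_\varepsilon'(z)\zeta)-\tilde w(\delta k-k_\varepsilon'(\tilde z)\zeta)\big\rangle_\partial .\end{aligned}$$

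Since $j'(t)=0$, both $w$ and $\tilde w$ tend uniformly to $\mu-t$. By Taylor's formula, the boundary integrand equals $\big(2k'(t)+(t-\mu)k''(t)+o(1)\big)\zeta^2$. Also,

$$2(A+r)+2k'(t)+(t-\mu)k''(t)=j''(t).$$

Applying the Poincaré and trace inequalities to $\zeta-\langle\zeta\rangle$, we obtain

$$0\ge(2\varepsilon^{-1}-c)\langle|\nabla\zeta|^2\rangle+\tfrac12j''(t)\langle\zeta\rangle^2$$

for small $\varepsilon$. Hence $\zeta=0$ and $v=\tilde v$. $\square$

Lemma 3.2 does not decide the borderline case $-e(t)/2=v_-$. The next proposition does so on a ball, and is proved in the Appendix. Define

$$M(A,\beta,t)=t+\frac{2At+\beta+V(t)}{V'(t)},\qquad\text{so that}\qquad j'=(M-\mu)V'.$$

**Proposition 1.** *Let $D$ be the unit ball, $[v_-,v_+]=[0,1]$, and $h(t)=rt$ with $r>0$. Let $k\in C^\infty(\mathbb R)$, with $k'$ bounded between two positive constants. Let $S\subset(0,\infty)$ be a compact interval on which $0<V<1$. Suppose that $\hat A,\hat\beta,m$ are smooth near $S$ and satisfy there*

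$$m(t)>t,\qquad (m(t)-t)V'(t)=2\hat A(t)t+\hat\beta(t)+V(t). \tag{9}$$

*Then for small $\varepsilon>0$ there are $k_\varepsilon\in C^\infty(\mathbb R)$ and $M_\varepsilon\in C^1(\mathbb R^2\times S)$ with*

$$k_\varepsilon=k\ \text{ on }(-\infty,0],\qquad\|k_\varepsilon-k\|_{C^2(\mathbb R)}\to0,\qquad M_\varepsilon\to M\ \text{ in }C^1_{\rm loc},$$

*which have the following two properties.*

*(a) $M_\varepsilon(\hat A(\tau),\hat\beta(\tau),\tau)=m(\tau)$ for all $\tau\in S$.*

*(b) Let $(A_\varepsilon,\beta_\varepsilon,\tau_\varepsilon)\to(A,\beta,t)$ along a sequence $\varepsilon\to0$, with $A>0$ and $t\in\operatorname{int}S$. Put $\mu_\varepsilon=M_\varepsilon(A_\varepsilon,\beta_\varepsilon,\tau_\varepsilon)$. Suppose that $t$ is the only minimum point of $j$ on $T$, that $j''(t)>0$, and that $e(t)>-2$. Then, for small $\varepsilon$, (RP) with data $h,k_\varepsilon,A_\varepsilon,\beta_\varepsilon,\mu_\varepsilon$ has a bang-bang minimizer if and only if*

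$$2A_\varepsilon\tau_\varepsilon+\beta_\varepsilon-r\mu_\varepsilon\ge0. \tag{10}$$

## 4. The proofs of the main results

*Proof of Theorem 2.1.* Take $\varepsilon=\alpha=1$ and $y_0=u_0=0$ in (3). Let $(A_i,\mu_i)\to(A,\mu)$, and let $v_i$ be bang-bang minimizers for $(A_i,\mu_i)$. Along a subsequence, $z_i$ and $w_i$ converge in $C(\bar\Omega)$. By (4)–(6),

$$-\Delta\varphi_i=2v_i+p_i\ \text{ in }\Omega,\qquad\partial_\nu\varphi_i=q_i\ \text{ on }\Gamma,$$

where $p_i$ and $q_i$ converge uniformly.

Put $\zeta=\varphi_i-\varphi_l$. Test its equation with $\zeta/\sqrt{\zeta^2+\delta}$ and let $\delta\downarrow0$. With $\operatorname{sgn}0=0$, we get

$$0\le\int_\Omega\big(2(v_i-v_l)+p_i-p_l\big)\operatorname{sgn}\zeta\,dx+\|q_i-q_l\|_{L^1(\Gamma)}.$$

On $\{\zeta\ne0\}$, extremality gives $(v_i-v_l)\operatorname{sgn}\zeta=-|v_i-v_l|$. On $\{\zeta=0\}$ we have $\Delta\zeta=0$ a.e., so $2|v_i-v_l|=|p_i-p_l|$ a.e. there. Therefore

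$$2\|v_i-v_l\|_{L^1(\Omega)}\le\|p_i-p_l\|_{L^1(\Omega)}+\|q_i-q_l\|_{L^1(\Gamma)}.$$

Thus $v_i$ converges in $L^1$. The limit is bang-bang, and by continuity it is a minimizer for $(A,\mu)$. This proves closedness and (i).

Property (ii) follows from (8), since $\mu=-C(a+b)$.

For (iii), let $\xi$ be the state of $u=0$. Since $f(0),g(0)>0$, a small constant $l>0$ is a subsolution. So every state satisfies $y\ge\xi\ge l$. Hence $J(u)-J(0)\ge\int_\Omega u(l+Cb)\,dx\ge0$ when $C\ge-l/b$. $\square$

*Proof of Theorem 2.2.* **Step 1. Normalization.** Take $(u_0,\alpha)=(b,a-b)$ if $a<b<0$, and $(u_0,\alpha)=(0,b)$ if $a=0$. In both cases $[v_-,v_+]=[0,1]$. We treat $\beta>0$ as a small parameter and put $y_0=(\alpha\beta-u_0)/(2A)$, which is positive. By (3),

$$\mu+\frac{\beta}{2A}=\frac{u_0}{2A\alpha}+\frac{a+b}{\alpha}|C|.$$

By (i)–(iii), the right side maps $(-\infty,0)\setminus K$ onto an open set $O$ with compact closure in $(0,\infty)$. This set does not depend on $\beta$. Choose $0<\mu_1<\mu_2$ and $E\in C^\infty(\mathbb R)$ such that $\{E<0\}=O$ and $E=1$ outside a compact subset of $(\mu_1,\mu_2)$. It suffices to arrange (S) and, for all $\mu$,

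$$\text{(RP) has a bang-bang minimizer}\iff E\Big(\mu+\frac\beta{2A}\Big)\ge0. \tag{11}$$

**Step 2. The data.** For $0<r<A$, put

$$\Lambda=\frac{Ar}{A-r}>r,\qquad t_i=\frac{r\mu_i}{2A}\quad(i=1,2).$$

Fix $r$ so small that $\Lambda t_2<1$. Define $\vartheta(\mu)$ by

$$2A\vartheta(\mu)+\beta-r\mu=\frac{\beta r}{A}E\Big(\mu+\frac{\beta}{2A}\Big). \tag{12}$$

For small $\beta$, $\vartheta$ is an increasing diffeomorphism of $\mathbb R$. Its inverse $m$ tends to $2At/r$ in $C^\infty_{\rm loc}$ as $\beta\to0$. Outside a compact subset of $(t_1,t_2)$, the value of $E$ in (12) at $\mu=m(t)$ is $1$. There $m(t)=2At/r+\beta/\Lambda$, and since $A\Lambda/r=A+\Lambda$, the function $V=\Lambda t$ solves

$$(m(t)-t)V'=2At+\beta+V. \tag{13}$$

Set $V=\Lambda t$ for $t\le t_1$, and continue $V$ to $[t_1,3/\Lambda]$ as a solution of the linear equation (13). On this interval $m(t)-t$ has a positive lower bound independent of small $\beta$. Hence $V\to\Lambda t$ in $C^1$ as $\beta\to0$. Cut off the difference $V-\Lambda t$ between $2/\Lambda$ and $3/\Lambda$ to obtain $V\in C^\infty(\mathbb R)$. Now fix $\beta$ so small that

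$$\inf V'>r,\qquad V(t_2)<1<V(2/\Lambda),\qquad \beta r\|E\|_\infty<2A.$$

Put $h=rt$ and $k=V-rt$. Then (13) holds on $T$, so

$$j'=(m-\mu)V'\quad\text{on }T. \tag{14}$$

Apply Proposition 1 with $S=[t_1,t_2]$, $\hat A\equiv A$ and $\hat\beta\equiv\beta$. Define $f,g$ from $h,k_\varepsilon$ by (3). Then $f$ is affine and independent of $\varepsilon$, with $f'=-r$ and $f(0)=ry_0-u_0>0$. The function $g$ is smooth, strictly decreasing and of linear growth. Since $g(y_0)=0$ and $y_0>0$, we have $g(0)>0$. So (S) holds.

**Step 3. Verification.** Suppose that (11) fails at $\mu_\varepsilon$ along a sequence $\varepsilon\to0$. By (8) we may assume $\mu_\varepsilon\to\mu\in\mathbb R$.

Suppose first that $t=\vartheta(\mu)\in(t_1,t_2)$. Put $\tau_\varepsilon=\vartheta(\mu_\varepsilon)$. Proposition 1(a) gives $\mu_\varepsilon=M_\varepsilon(A,\beta,\tau_\varepsilon)$. By (14), $t$ is the only minimum point of $j$ on $T$, and $j''(t)=m'(t)V'(t)>0$. By (12), $e(t)>-2$. So Proposition 1(b) applies, and by (12) its criterion (10) is exactly the right side of (11). This is a contradiction.

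Suppose next that $\vartheta(\mu)\notin(t_1,t_2)$. Then $E=1$ near $\mu+\beta/(2A)$. Let $t$ be a limit of states of minimizers. By (14) and (12), either $j'(t)\ne0$, or $t=\vartheta(\mu)$ and $e(t)=\beta r/A>0$. By Lemma 3.2(ii) these minimizers are eventually bang-bang, which is again a contradiction. $\square$

*Proof of Theorem 2.3.* **Step 1. Normalization.** Choose a compact interval $I'\subset(0,\infty)$ containing $I$ in its interior. Put $d=b-a$ and $\beta_0=|b|/d$, and fix $\mu_0>\beta_0/(2\min I')$. In (3) take $u_0=b$, $\alpha=-d$ and $y_0=d\mu_0$. Then $[v_-,v_+]=[0,1]$ and

$$\beta=\beta(A)=\beta_0-2A\mu_0,\qquad\mu=\mu_0+|C|\,|a+b|/d.$$

Put $\mu_*(A)=\mu_0+\gamma(A)|a+b|/d$. We must arrange that, for $A\in I$ and $\mu>\mu_0$,

$$\text{(RP) has a bang-bang minimizer}\iff\mu\ge\mu_*(A). \tag{15}$$

**Step 2. The data.** For small $r\ge0$, define $t_*(A)$ by

$$2At_*(A)+\beta(A)=r\mu_*(A). \tag{16}$$

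At $r=0$, the map $t_*(A)=\mu_0-\beta_0/(2A)$ is a diffeomorphism of $I'$ onto an interval in $(0,\mu_0)$. Fix compact intervals $S,S'$ such that, at $r=0$, each member of the chain $t_*(I)\subset S\subset S'\subset t_*(I')$ lies in the interior of the next.

For small $r$, the inverse $\hat A$ of $t_*$ is defined on $S'$. Put $\hat\beta=\beta\circ\hat A$ and $m=\mu_*\circ\hat A$, so that $m(t)\ge\mu_0>t$. Solve

$$(m(t)-t)\kappa'=\kappa+2t\ \text{ on }S',\qquad\kappa(\min S')=1.$$

Both $\kappa$ and $\kappa'$ are positive, and they depend smoothly on $r$ up to $r=0$. Keep $\kappa$ unchanged near $S$, and extend it to $\mathbb R$ by interpolating between $\kappa'$ and $1$ with a fixed cutoff. With positive constants independent of $r$, we then have

$$c_1\le\kappa'\le c_2,\qquad|\kappa''|\le c_2,\qquad\operatorname{supp}\kappa''\subset S',\qquad0<\kappa\le c_2\ \text{ on }S.$$

Put $h=rt$ and $k=r\kappa$. For small $r>0$ we have $0<V<1$ on $S$. Near $S$ we have $(m-t)V'=rm+V$, which by (16) is (9). Direct computation also gives

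$$j'(t)=e(t)-r\big[(\mu-t)\kappa'(t)-\kappa(t)-2t\big]. \tag{17}$$

**Step 3. The limit problem.** Fix $\bar\mu>\max_I\mu_*$, independent of small $r$, such that $c_1(\bar\mu-2\mu_0)>\kappa(2\mu_0)+4\mu_0$. Let $A\in I$.

Suppose that $\mu\ge\bar\mu$ and $j'(t)=0$. We claim that $e(t)>0$ if $r$ is small. It suffices to show that the bracket in (17) is positive. For $t\le2\mu_0$ this follows from the choice of $\bar\mu$. For $t>2\mu_0$ we have $\kappa(t)+2t\le c_3t$, and

$$(\mu-t)V'(t)=2A(t-\mu_0)+\beta_0+V(t)\ge At.$$

So the bracket is at least $\big(\frac{c_1A}{r(1+c_2)}-c_3\big)t$, which is positive for small $r$.

Suppose now that $0\le\mu\le\bar\mu$. Then $j''=2A+O(r)$ uniformly on $\mathbb R$, and $j'(t_*(A))=O(r)$. Hence $j'$ has a unique zero $t(A,\mu)=t_*(A)+O(r)$, and $t(A,\mu_*(A))=t_*(A)$. For small $r$ this zero lies in $\operatorname{int}S$. At this zero, (17) gives $e=O(r)>-2$, and

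$$0<r\,\partial_tM=\frac{j''}{1+\kappa'}<2A. \tag{18}$$

Fix $r>0$ for which all these statements hold, and let $k_\varepsilon$ be given by Proposition 1. The resulting $f,g$ satisfy (S) for small $\varepsilon$, because $f(0)=|b|+ry_0>0$ and $g(0)=d\sqrt\varepsilon\,c_Dk_\varepsilon(\mu_0)>0$.

**Step 4. Verification.** Suppose that (15) fails at $(A_\varepsilon,\mu_\varepsilon)$ along a sequence $\varepsilon\to0$. By (8) we may assume $(A_\varepsilon,\mu_\varepsilon)\to(A,\mu)$. If $\mu\ge\bar\mu$, then Step 3 and Lemma 3.2(ii) show that both sides of (15) are true along a subsequence. Hence $\mu<\bar\mu$.

Put $\beta_\varepsilon=\beta(A_\varepsilon)$. By (18), for small $\varepsilon$ the two functions

$$\tau\mapsto M_\varepsilon(A_\varepsilon,\beta_\varepsilon,\tau)-\mu_*(A_\varepsilon),\qquad\tau\mapsto2A_\varepsilon\tau+\beta_\varepsilon-rM_\varepsilon(A_\varepsilon,\beta_\varepsilon,\tau)$$

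are strictly increasing on a fixed neighborhood of the interval $\{t(A,\mu'):0\le\mu'\le\bar\mu\}$. By Proposition 1(a) and (16), both vanish at $t_*(A_\varepsilon)$. So they have the same sign throughout this neighborhood.

Again by (18), there are $\tau_\varepsilon\to t(A,\mu)$ with $M_\varepsilon(A_\varepsilon,\beta_\varepsilon,\tau_\varepsilon)=\mu_\varepsilon$. Step 3 verifies the hypotheses of Proposition 1(b). Its criterion (10) is therefore equivalent to $\mu_\varepsilon\ge\mu_*(A_\varepsilon)$, which is a contradiction. $\square$

*Proof of Theorem 2.4.* Take $y_0=u_0=0$ and $\alpha=b$. Then $[v_-,v_+]=[-1,1]$ and $\beta=\mu=0$, so solvability does not depend on $C<0$. Let $I'\subset(-\infty,0)$ be a compact interval containing $I$ in its interior.

**Step 1. A limit problem with two minimum points.** Fix $c>0$ with $4c|A|\le1$ on $I'$. For a large odd integer $p$, put $\ell=c(p+1)$, $\delta=p^{-2}$, and

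$$h(t)=\delta t+\big(\max\{t,0\}/\ell\big)^p,\qquad k(t)=\big(\min\{t,0\}/\ell\big)^p.$$

Then $j(t)=At^2+H(t^2)$, where $H(s)=\delta s+\ell^{-p}s^{(p+1)/2}$. For $A\in I'$, the minimum points of $j$ on $\mathbb R$ are $\pm t_A$, where $t_A>0$ and

$$(t_A/\ell)^{p-1}=2c(|A|-\delta).$$

As $p\to\infty$, $t_A/\ell\to1$ uniformly on $I'$. Also $V(t_A)\le\delta\ell+\frac12$. We can therefore fix $p$ so that, on $I'$,

$$t_A>1,\qquad0<V(t_A)<1,\qquad e(-t_A)=2|A|t_A>2. \tag{19}$$

Write $F(A)=j(t_A)$. Let $\eta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $h^0_\varepsilon=h-\varepsilon\eta$ and $k_\varepsilon=k-\varepsilon\eta$. This makes $f(0)$ and $g(0)$ positive.

**Step 2. The negative states.** For the data $h_\varepsilon^0,k_\varepsilon$, let $\mathcal V_\varepsilon$ be the set of controls whose state satisfies $z\le1$. It is weak star compact, and nonempty for small $\varepsilon$. Put

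$$F_\varepsilon(A)=\min_{\mathcal V_\varepsilon}\Phi .$$

The only minimum point of $j$ on $(-\infty,1]$ is $-t_A$. Lemma 3.2, applied to convergent sequences in $I'$, shows that $F_\varepsilon\to F$ and that the minimizing states tend to $-t_A$, both uniformly in $A\in I'$. For small $\varepsilon$ the constraint $z\le1$ is thus inactive, and the minimizers in $\mathcal V_\varepsilon$ are extremals with negative states. By (19) and Lemma 3.2, they are bang-bang and have mean in $(-1,1)$.

As a minimum of affine functions, $F_\varepsilon$ is concave. We claim that it is strictly concave on $I'$. Suppose it is affine on a nondegenerate interval. Then a minimizer $v$ at the midpoint is a minimizer, and hence an extremal, on the whole interval. The essential supports of $\{v=1\}$ and $\{v=-1\}$ are nonempty and relatively closed, and they cover the connected set $D$. So they share a point $x_0\in D$, and $\varphi(x_0)=0$ for every $A$ in the interval. However, with $v$ fixed, $\partial_A\varphi$ solves (5) with right side $2z<0$. It is negative in $D$ by the strong maximum principle. This contradiction proves the claim.

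**Step 3. The positive states.** Let $\hat F_\varepsilon$ be the concave function that agrees with $F_\varepsilon$ on $K\cup\partial I'$ and interpolates linearly on each complementary interval. Put

$$\tilde F_\varepsilon=(1-\varepsilon)F_\varepsilon+\varepsilon\hat F_\varepsilon.$$

This function is strictly concave and tends uniformly to $F$. On $I$,

$$\tilde F_\varepsilon\le F_\varepsilon,\quad\text{with equality exactly on }K. \tag{20}$$

Define

$$H_\varepsilon(s)=\max_{A\in I'}\big(\tilde F_\varepsilon(A)-As\big).$$

It is convex, and it is $C^1$ because the maximum is attained at a single point. It tends to $H$ on $\{t_A^2:A\in I'\}$. By convexity, the convergence is $C^1$ on compact subsets of the interior of this interval.

Choose a compact interval $S\subset\{t_A:A\in\operatorname{int}I'\}$ whose interior contains $\{t_A:A\in I\}$. Choose a smooth cutoff $\chi$, supported in $\{t_A:A\in\operatorname{int}I'\}$ and equal to $1$ on $S$. Put

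$$h_\varepsilon(t)=h_\varepsilon^0(t)+\chi(t)\frac{H_\varepsilon(t^2)-H(t^2)}{t}.$$

Then $\|h_\varepsilon-h\|_{C^1(\mathbb R)}\to0$. For small $\varepsilon$, the functions $f,g$ given by $h_\varepsilon,k_\varepsilon$ satisfy (S). The modification is supported in $(1,\infty)$, so it changes neither $\mathcal V_\varepsilon$ nor the corresponding states. On $S$ we have

$$k_\varepsilon=0,\qquad th_\varepsilon(t)=H_\varepsilon(t^2),\qquad 0<h_\varepsilon<1.$$

Let $A\in I$. If a state takes its values in $S$, then (4) gives

$$\Phi(v)=\varepsilon^{-1}\langle|\nabla z|^2\rangle+\langle Az^2+H_\varepsilon(z^2)\rangle\ge\tilde F_\varepsilon(A). \tag{21}$$

Equality forces $z$ to be constant, and then $v=h_\varepsilon(z)$ is not bang-bang. Equality is attained. Indeed, for small $\varepsilon$, independently of $A\in I$, the function $A+H'_\varepsilon(t^2)$ has a zero $t\in S$. At this zero, $A$ is the maximizer in the definition of $H_\varepsilon(t^2)$, so $z\equiv t$ gives equality.

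**Step 4. Comparison.** By Lemma 3.2, for small $\varepsilon$ and all $A\in I$, every minimizer of (RP) has a state uniformly close to $-t_A$ or to $t_A$. So it belongs to $\mathcal V_\varepsilon$, or its state takes values in $S$. By (20) and (21), the minimum value is $\tilde F_\varepsilon(A)$.

If $A\in K$, the bang-bang controls of Step 2 attain this value. If $A\in I\setminus K$, only the constant controls of Step 3 attain it. Lemma 3.1 completes the proof. $\square$

## Appendix

In this section $D$ is the unit ball, $h(t)=rt$, $[v_-,v_+]=[0,1]$, and $L=-\varepsilon^{-1}\Delta+r$. Radial functions are written as functions of $s=|x|$. For $0<\rho<1$, let $v^\rho$ be the indicator function of $\{s>\rho\}$.

Put $p_0=1$, $p_i=p_{i-1}/(2i(2i+n-2))$, and

$$P(s)=\sum_{i\ge0}p_i(\varepsilon rs^2)^i,\qquad\omega(s)=\frac{\sum_{i\ge1}ip_i(\varepsilon rs^2)^{i-1}}{\sum_{i\ge1}p_i(\varepsilon rs^2)^{i-1}}.$$

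Then $LP=0$. Differentiating in $r$ gives $L\big((P-1)\omega/r\big)=-P$. For $\varepsilon>0$ the function $\omega$ is increasing, because its derivative with respect to $\log s^2$ is the variance of $i$ under the weights in the denominator. At $\varepsilon=0$ we have $P=\omega=1$.

For a continuous function $\psi$ on $[\rho,1]$, let $\mathcal G\psi$ be the solution $N$ of

$$N''+\frac{n-1}{s}N'=\varepsilon(rN+\psi),\qquad N(\rho)=N'(\rho)=0,$$

extended by zero to $[0,\rho]$. The formula

$$N'(s)=\varepsilon s^{1-n}\int_\rho^s\sigma^{n-1}(rN+\psi)(\sigma)\,d\sigma$$

shows that, for $\varepsilon>0$, $\mathcal G$ preserves nonnegativity and has norm $O(\varepsilon)$ on $L^\infty$, uniformly in $\rho$.

The regular radial solutions of $Lz=v^\rho$ and $Lw=2Az+\beta+v^\rho$ are

$$z=\theta P-\mathcal G1,\qquad w=cP-\frac{P-1}{r}(2A\theta\omega+\beta)-\mathcal G(1-2A\mathcal G1), \tag{22}$$

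with $\theta,c\in\mathbb R$. The state and the adjoint state of $v^\rho$ are radial by uniqueness, so they have this form.

**Lemma A.1.** *Let $A>0$, and let $\varepsilon$ be so small that $A\,\mathcal G1\le1$. Suppose that the state of $v^\rho$ has $\theta>0$. Then $v^\rho$ is an extremal if and only if*

$$\varphi(\rho)=0\quad\text{and}\quad2A\theta\omega(\rho)+\beta-r\mu\ge0.$$

*Proof.* By (22), for $s>0$,

$$\varphi=(P-1)\left[\varphi(0)\frac{P}{P-1}-\frac{2A\theta\omega+\beta-r\mu}{r}\right]-2\mathcal G(1-A\mathcal G1).$$

The last term vanishes for $s\le\rho$ and is nonpositive for $s>\rho$. So, when $\varphi(\rho)=0$, the stated inequality is equivalent to $\varphi(0)\ge0$.

If $v^\rho$ is an extremal, continuity gives $\varphi(\rho)=0$ and $\varphi(0)\ge0$. Conversely, under these two conditions the bracket is decreasing in $s$ and vanishes at $\rho$. Hence $\varphi\ge0$ for $s<\rho$ and $\varphi\le0$ for $s>\rho$. $\square$

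*Proof of Proposition 1.* **Step 1. Construction of $k_\varepsilon$.** Consider the functions (22), for the moment without boundary conditions. Their averages, and their values at $\rho$ and at $1$, depend smoothly on $(\varepsilon,\theta,\rho,c,A,\beta)$ for $\varepsilon$ near $0$ and $0<\rho<1$. At $\varepsilon=0$ we have $z\equiv\theta$ and $w\equiv c$. Put

$$t=z(1),\qquad q=\langle v^\rho-rz\rangle,\qquad\tau=\theta\omega(\rho).$$

For $\varepsilon>0$, the divergence theorem shows that the boundary conditions in (4) and (5), with nonlinearity $k_\varepsilon$, are equivalent to

$$k_\varepsilon(t)=q,\qquad k_\varepsilon'(t)\,w(1)=\langle2Az+\beta+v^\rho-rw\rangle. \tag{23}$$

Let $S_1\subset(0,\infty)$ be a compact interval containing $S$ in its interior, near which (9) and $0<V<1$ still hold. At $\varepsilon=0$, the map

$$(\theta,\rho)\mapsto(t,q)=(\theta,\,1-\rho^n-r\theta)$$

is a diffeomorphism onto $\{0<q+rt<1\}$. By the implicit function theorem, $\theta,\rho,\tau$ are smooth functions of $(\varepsilon,t,q)$ near the compact set $\{(0,t,k(t)):t\in S_1\}$. At $\varepsilon=0$ we have $\tau=t$.

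At each point of this neighborhood, take $A=\hat A(\tau)$ and $\beta=\hat\beta(\tau)$ in (22), and determine $c$ by

$$(w+z)(\rho)=m(\tau). \tag{24}$$

Then define

$$G(\varepsilon,t,q)=\frac{\langle2Az+\beta+v^\rho-rw\rangle}{w(1)}.$$

At $\varepsilon=0$ we have $w\equiv m(t)-t>0$, so $G$ is smooth on a smaller neighborhood. By (9),

$$G(0,t,k(t))=V'(t)-r=k'(t).$$

Choose $\chi\in C_c^\infty(\operatorname{int}S_1)$ equal to $1$ near $S$. Let $k_\varepsilon=k$ to the left of $S_1$, and continue it by

$$k_\varepsilon'(t)=(1-\chi(t))k'(t)+\chi(t)\,G(\varepsilon,t,k_\varepsilon(t)). \tag{25}$$

For $\varepsilon=0$ the solution is $k$. Hence for small $\varepsilon$ the solution exists across $S_1$ and is smooth in $(\varepsilon,t)$. To the right of $S_1$, the difference $k_\varepsilon-k$ is constant. Thus $\|k_\varepsilon-k\|_{C^2(\mathbb R)}\to0$.

**Step 2. Definition of $M_\varepsilon$ and proof of (a).** Along the graph $q=k_\varepsilon(t)$, the map $t\mapsto\tau$ is $C^1$-close to the identity. We may therefore use $\tau\in S$ as the parameter. This gives radii $\rho_\varepsilon(\tau)$, smooth in $(\varepsilon,\tau)$, with

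$$\rho_0(\tau)=(1-V(\tau))^{1/n}.$$

By the first equation in (23), the corresponding $z$ is the state of $v^{\rho_\varepsilon(\tau)}$. It satisfies $\theta\omega(\rho_\varepsilon(\tau))=\tau$ and tends uniformly to $\tau$.

For arbitrary $A$ and $\beta$, the second equation in (23) is a linear equation for $c$. At $\varepsilon=0$ it reads $V'(\tau)c=2A\tau+\beta+V(\tau)$. So it determines the adjoint state smoothly up to $\varepsilon=0$. With this adjoint state, put

$$M_\varepsilon(A,\beta,\tau)=(w+z)(\rho_\varepsilon(\tau)).$$

Then $M_\varepsilon\to M$ in $C^1_{\rm loc}$. For $(A,\beta)=(\hat A(\tau),\hat\beta(\tau))$, the function $w$ selected by (24) satisfies (23), because of (25). It is therefore the adjoint state, which proves (a).

**Step 3. Proof of (b).** Here $\mu=M(A,\beta,t)$, so $j'(t)=0$. By Lemma 3.2, the states of all minimizers tend to $t$. By Lemma 3.3, the minimizer $v_\varepsilon$ is unique for small $\varepsilon$, and hence radial.

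Suppose that (10) holds. By Step 2 and Lemma A.1, $v^{\rho_\varepsilon(\tau_\varepsilon)}$ is an extremal, and its state tends to $t$. By Lemma 3.3 it equals $v_\varepsilon$ for small $\varepsilon$. So the minimizer is bang-bang.

Conversely, suppose that $v_\varepsilon$ is bang-bang. For small $\varepsilon$, the function $e_\varepsilon=2A_\varepsilon z_\varepsilon+\beta_\varepsilon-r\mu_\varepsilon$ exceeds $-2$ throughout $D$. On $\{\varphi_\varepsilon<0\}$ we have $v_\varepsilon=1$, so (6) gives

$$\varepsilon^{-1}\Delta\varphi_\varepsilon=r\varphi_\varepsilon-2-e_\varepsilon<0 .$$

By the minimum principle, if $\varphi_\varepsilon(s)\ge0$, then $\varphi_\varepsilon\ge0$ on the ball of radius $s$. On $\{\varphi_\varepsilon=0\}$, (7) gives $v_\varepsilon=-e_\varepsilon/2<1$ a.e., so $v_\varepsilon=0$ a.e. there. Hence $v_\varepsilon$ is the indicator function of $\{s>\rho'_\varepsilon\}$ for some $\rho'_\varepsilon\in[0,1]$.

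Since $\langle v_\varepsilon\rangle\to V(t)$ and $t\in\operatorname{int}S$, we can write $\rho'_\varepsilon=\rho_\varepsilon(\tau'_\varepsilon)$ with $\tau'_\varepsilon\to t$. The condition $\varphi_\varepsilon(\rho'_\varepsilon)=0$ becomes

$$M_\varepsilon(A_\varepsilon,\beta_\varepsilon,\tau'_\varepsilon)=\mu_\varepsilon=M_\varepsilon(A_\varepsilon,\beta_\varepsilon,\tau_\varepsilon).$$

As $\partial_tM=j''/V'>0$ at $t$, this forces $\tau'_\varepsilon=\tau_\varepsilon$ for small $\varepsilon$. Lemma A.1 now yields (10). $\square$
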